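# All-or-none synchronization and infinite-period onset in slow–fast excitable networks; the collective homoclinic scenario near the Maxwell coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Touboul, Piette, Venance and Ermentrout conjectured that noise makes electrically coupled excitable cells fire in synchrony, and that this rhythm is born at full amplitude and zero frequency through a collective homoclinic-like bifurcation. We prove this for the mean-field equation of a class of planar slow–fast neurons, defined by geometric and sign conditions and containing their FitzHugh–Nagumo model. Recovery must be sufficiently slow, and the coupling must lie in an interval just below an explicit Maxwell value. At each fixed small timescale ratio $\varepsilon$, there is a connected branch of periodic solutions, with one full collective spike per period, on which the period takes every sufficiently large value. The branch lies in a narrow noise window around $\sigma^2=2\theta_c/\log(1/\varepsilon)$, where $\theta_c$ is an explicit barrier. It accumulates on a solution that fires exactly once and stays near rest throughout the remote past and future; we do not identify its limit sets. The isolated cell need not have a saddle. The main step is an all-or-none law that excludes collective spikes of intermediate size.

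---

An excitable cell left alone stays at rest. Weak noise can make it fire regularly when the time needed to cross a potential barrier matches its recovery time [2,3]. Touboul, Piette, Venance and Ermentrout [1] studied the effect of noise on large, electrically coupled populations of such cells. In their simulations the network is *clamped* near rest at low noise. At higher noise, *pioneers* cross to the excited state, raise the mean voltage, and set off a chain reaction in which all cells fire. This repeats periodically. They conjectured that the phenomenon is shared by a broad class of excitable networks, for a limited range of couplings. They also conjectured that the rhythm appears with full amplitude and arbitrarily long period, through a collective homoclinic-like bifurcation.

The second conjecture is surprising, because the FitzHugh–Nagumo cell of [1] has one equilibrium and no saddle. Such cells classically start oscillating through a Hopf bifurcation and a canard explosion, in which the amplitude takes all intermediate values [4]. Gaussian closures of the network also pass through small oscillations [5].

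Proofs of noise-induced periodicity go back to Scheutzow [6], and typically reduce the dynamics to finite dimension. Homoclinic curves have been found in models with exact reductions [7,8], and active rotators have been treated with invariant manifolds [9]. The closest results are those of Luçon and Poquet [10,11], who construct stable cycles for FitzHugh–Nagumo networks when coupling and noise dominate the intrinsic dynamics. The law is then nearly Gaussian, and in their excitable example the cycles of the reduced system arise through a fold of cycles. Weak coupling, strong coupling and local centre manifolds are studied in [12,13,14]. None of these works treats the bimodal pioneer regime, or obtains unbounded periods for a FitzHugh–Nagumo network of cells with one equilibrium.

We prove both conjectures for a class of slow–fast cells, with slow recovery and with coupling slightly below the Maxwell value, at which the resting and excited wells have equal depth. The idea is that a pioneer must spend a minimum time in the excited well. While the mean voltage is small, most cells are therefore silent, and their silence bounds the mean voltage from above. This bound improves itself, so the population either stays very close to rest or fires completely. A branch of periodic solutions then cannot disappear by losing amplitude. Since it must disappear as the noise decreases, its period has to diverge.

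The Kramers scaling comes from [2,3], and was used for a constrained Fokker–Planck equation in [15]. The capture of cells by a collective jump is a noisy version of the fast threshold modulation of Somers and Kopell [16]. We also use half-relaxed limits [17] and Browder's continuation theorem [18].

Section 1 states the theorem. Section 2 analyzes one collective spike, and Section 3 constructs the branch. Section 4 verifies the assumptions for a family of neuron models. Moment and single-particle estimates are proved in the Appendix.

## 1. Model and Onset of Noise-Induced Oscillations

With time measured in units of the recovery time, the mean-field equation of an electrically coupled network is
$$
\varepsilon\,dv_t=\Phi(v_t,w_t,m_t)\,dt+\sigma\sqrt\varepsilon\,dB_t,\qquad dw_t=G(v_t,w_t)\,dt,\qquad m_t=\mathbb E v_t, \tag{1}
$$
where $\Phi(v,w,m)=F(v,w)+J(m-v)$. We write $\mu_t$ for the law of $(v_t,w_t)$, and parametrize the noise by
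$$\theta=\tfrac12\sigma^2\log(1/\varepsilon).$$

Call $(w,m)$ *bistable* if $\Phi(\cdot,w,m)$ has exactly three zeros $V_-<V_0<V_+$, all simple. The barriers for going up and down are then
$$U_\uparrow(w,m)=-\int_{V_-}^{V_0}\Phi\,dv,\qquad U_\downarrow(w,m)=\int_{V_0}^{V_+}\Phi\,dv .$$

We make four assumptions.

* **(A1) Structure.** $F$ and $G$ are $C^2$. The derivatives $F_w,G_v,G_w$ are bounded, $F_v$ is bounded above, and $G_v>0$. For some $\gamma_0>0$, we have $F_w,G_w\le-\gamma_0$ and $vF(v,0)\le C-\gamma_0v^4$.

* **(A2) Excitability.** There is $w_d>0$ such that, for $w$ in a neighbourhood of $[0,w_d]$, the function $F(\cdot,w)$ has exactly three zeros $Z_-(w)<Z_0(w)<Z_+(w)$, all simple. Moreover $Z_-(0)=0$, $G(0,0)=0$ and $G(m_d,w_d)>0$, where $m_d=Z_+(w_d)$.

* **(A3) Maxwell coupling.** For some $J=J_*>0$, the points $(0,0)$ and $(w_d,m_d)$ are bistable, and
$$U_\uparrow(0,0)=U_\downarrow(0,0)=:\theta_*,\qquad U_\downarrow(w_d,m_d)=\min\{\theta_*,U_\uparrow(w_d,m_d)\}.$$
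We denote the zeros of $F(v,0)-J_*v$ by $0<v_u<v_p$.

* **(A4) Positive feedback.** Let $p=-F_v$, $q=-F_w$, $r=G_v$ and $s=-G_w$ at the origin. Put $\Lambda=p+J_*$, $\gamma_1=s+qr/\Lambda$, $g=G(v_p,0)$ and $Q=-\int_0^{v_u}F_w(v,0)\,dv$. Then
$$z_1:=\gamma_1-\frac{qg}{\Lambda v_p}>0,\qquad z_2:=\gamma_1-\frac{rQ}{\Lambda v_u}>0 .$$

The first inequality in (A4) says that a brief visit to the upper well is depolarizing on balance. The second says that a steady rise of $m$ lowers the barrier even after adaptation. Both are automatic for FitzHugh–Nagumo cells. Note that $Z_\pm$ are decreasing and $Z_0$ is increasing.

We work in the set of laws $\mathcal M=\{\mathbb Ev^4\le R,\ \mathbb Ew^4\le R'\}$, with the Wasserstein distance. For suitable large $R,R'$, it is convex, compact and invariant (Appendix A.1).

The *spike profile* $(M,W)$ is defined by $W(0)=0$ and $W'=G(M,W)$. Here $M=Z_+(W)$ until $W$ reaches $w_d$, at a time $t_d$, and $M=Z_-(W)$ afterwards. The profile has amplitude of order one and converges exponentially to $(0,0)$.

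Write
$$J=J_*-h,\qquad \theta_c=U_\uparrow(0,0)\ \text{ evaluated at this } J .$$
We call a solution a *spike train*, with spike times $\tau_k$ more than $t_d+1$ apart, if
$$
\mathbb E|w_t-W(t-\tau_k)|\le Ch,\qquad \mathbb E|v_t-M(t-\tau_k)|\le Ch , \tag{2}
$$
where $\tau_k$ is the last spike time up to $t$. If there is none, $(M,W)$ is replaced by $(0,0)$. The second inequality is required only at distance at least $Ch$ from the jump times $\tau_j$ and $\tau_j+t_d$.

**Theorem.** *Assume (A1)–(A4). There are $C,\kappa_0>0$ with the following property. Let $0<\kappa\le\kappa_0$, then $0<h<h_0(\kappa)$, then $0<\eta<\kappa h$, and finally $0<\varepsilon<\varepsilon_0(\kappa,h,\eta)$. Let $\theta$ range over $\Theta=[\theta_c-\kappa h,\theta_c+\kappa h]$.*

1. ***Threshold.*** *Start all cells at rest. If $\theta\le\theta_c-\eta$, then $\mathbb E|v_t|+\mathbb E|w_t|\le C\eta$ for all $t\ge1$. If $\theta\ge\theta_c+\eta$, the solution is an infinite spike train with interspike intervals at most $C\log(1/\eta)$.*

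2. ***All-or-none law.*** *There is a neighbourhood $K\subset\mathcal M$ of the Dirac mass at $(M,W)(t_d+1)$ with the following property. For every $\theta\in\Theta$, every solution with $\mu_{t_d+1}\in K$ is, for $t\ge t_d+2$, a finite or infinite spike train with $\tau_0=0$.*

3. ***Infinite-period branch.*** *There is a connected set $\Gamma\subset K\times\Theta$ whose points generate periodic spike trains with exactly one spike per period. On $\Gamma$, the period is continuous and takes every value in $[C\log(1/\eta),\infty)$, and $\theta$ takes every value in $[\theta_c+\eta,\theta_c+\kappa h]$. Periods above $C\log(1/\eta)$ occur only for $\theta<\theta_c+\eta$.*

4. ***Homoclinic-like limit.*** *A sequence of these periodic solutions converges, locally uniformly in time, to a solution defined for all $t\in\mathbb R$ that is a spike train with exactly one spike. Its noise level lies in $[\theta_c-\kappa h,\theta_c+\eta]$.*

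In parts 3 and 4, both $\varepsilon$ and $J$ are fixed. The period diverges as the noise alone varies.

## 2. Statistical Mechanics of a Collective Spike

Fix $0<\gamma<\min(\gamma_0,z_1,z_2)$. Constants $C,c>0$ do not depend on $h,\kappa,\eta,\varepsilon$, and $h$ is taken small after they have been chosen.

### 2.1 Transitions between wells in the small-noise limit

Fix $h$. A *sequence* means solutions $(v^n,w^n)$ with laws in $\mathcal M$, with $\varepsilon_n\to0$ and $\theta_n\to\theta\in\Theta$. The moment bounds give uniform integrability, and tightness of the paths $w^n$. We extract subsequences freely and write $w$ for the limit in law.

The symbol $o(1)$ denotes convergence to zero in probability, and "w.h.p." means outside an event of vanishing probability. Statements about $v^n$ concern deterministic times, which may depend on $n$. Hitting times of $m^n$ are of this kind.

The means $m^n$ could vary on the fast scale. We therefore define
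$$\overline m(t)=\sup_{t_n\to t}\limsup_n m^n_{t_n},\qquad \overline v(t)=\inf\{x:\ v^n_{t_n}\le x+o(1)\text{ whenever }t_n\to t\},$$
and symmetrically $\underline m$ and $\underline v$. Then $\underline v\le\underline m\le\overline m\le\overline v$.

On an interval of length $\ell\varepsilon_n$, with $\ell$ fixed, the noise and the variation of $w^n$ are $o(1)$. If $m^n\le m^\circ+o(1)$ there, then $v^n$ is bounded above, up to $o(1)$, by the solution of $\varepsilon_nx'=\Phi(x,w^n,m^\circ)$ with the same initial value and with $w^n$ frozen. Lower bounds are symmetric. We call this comparison, usually followed by $\ell\to\infty$, the *frozen flow*.

A bound $v^n\le x+o(1)$ at each time of an interval gives $w'\le G(x,w)$ there. The zeros of $\Phi$ are $O(1+|w|)$, so the frozen flow yields
$$|w'|\le C(1+|w|). \tag{3}$$

At a bistable point, we say that the lower well

* *holds* if $U_\uparrow>\min(\theta,U_\downarrow)$;
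* *attracts* if $U_\downarrow<\min(\theta,U_\uparrow)$.

For the upper well, exchange the arrows. A well that attracts also holds.

**Lemma 1.** *Let $(w^\circ,m^\circ)$ be bistable, with zeros $V_-<V_0<V_+$. Let $t_n\le t_n'$ be bounded, and suppose $m^n\le m^\circ$ on $[t_n,t_n']$. On the event that $w^n\ge w^\circ$ on this interval:*

*(a) if the lower well holds and $v^n_{t_n}\le x<V_0$, then $v^n_{t_n'}\le\max(x,V_-)+o(1)$;*

*(b) if the lower well attracts and $\liminf(t_n'-t_n)>0$, then $v^n_{t_n'}\le V_-+o(1)$.*

*The mirror statements hold for the upper well.*

Let $(\hat w,\hat m)$ be either $(0,0)$ or $(w_d,m_d)$. At these points $\partial_wU_\uparrow$ and $\partial_mU_\downarrow$ are positive, while $\partial_mU_\uparrow$ and $\partial_wU_\downarrow$ are negative. The identities (A3) remain true up to $O(h)$ with $J,\theta$ in place of $J_*,\theta_*$. Hence, at $(\hat w+x,\hat m+y)$ with $x,y$ small,
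$$
\begin{aligned}
&\text{the lower well attracts if }\ x\ge C(y_++h)\ \text{ or }\ -y\ge C(x_-+h),\\
&\text{the upper well holds if }\ -x\ge C(y_-+h)\ \text{ or }\ y\ge C(x_++h).
\end{aligned}\tag{4}
$$
Near $(0,0)$, the upper well also attracts in the second case.

Choose small disjoint closed intervals $N_-,N_0,N_+$ around the three zeros at $(\hat w,\hat m)$. Choose $\delta_0>0$ so that, for $|w-\hat w|,|m-\hat m|,h\le2\delta_0$, the zeros stay interior to these intervals, with $\Phi_v<0$ on $N_\pm$ and $\Phi_v>0$ on $N_0$.

**Lemma 2.** *Suppose $\hat m-\delta_0\le m'\le m^n\le m''\le\hat m+\delta_0$ on $[t_n-\varepsilon_n\sigma_n^{-3},t_n]$. On the event $|w^n_{t_n}-\hat w|\le\delta_0$, w.h.p. $v^n_{t_n}\in N_-\cup N_+$ and, with the corresponding sign,*
$$V_\pm(w^n_{t_n},m')-o(1)\le v^n_{t_n}\le V_\pm(w^n_{t_n},m'')+o(1).$$

Lemmas 1 and 2 are proved in the Appendix.

**Lemma 3.** *Suppose $w^-\le w_t\le w^+$ a.s. at a time $t$ after the initial one, with $w^\pm$ in the neighbourhood of (A2). Then $Z_-(w^+)\le\underline v(t)\le\overline v(t)\le Z_+(w^-)$. If $\overline v(t)<Z_0(w^-)$, then $\overline v(t)\le Z_-(w^-)$. If $\underline v(t)>Z_0(w^+)$, then $\underline v(t)\ge Z_+(w^+)$.*

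*Proof.* The frozen flow shows that $\overline v$ and $\underline v$ are finite. Since $\overline m\le\overline v$, we have $\Phi(\overline v,w_t,\overline m)\le F(\overline v,w^-)$. If the right side were negative, one unit of frozen flow would improve the bound $\overline v$, contrary to its definition. Thus $F(\overline v,w^-)\ge0$, and likewise $F(\underline v,w^+)\le0$. The claims follow from the sign pattern of $F$. ∎

### 2.2 Coherent motion and the recapture of stragglers

**Lemma 4.** *Let $w^\circ$ be near $0$, and suppose that the lower well holds at $(w^\circ,Z_-(w^\circ))$. Let $Y$ solve $Y'=G(Z_-(Y),Y)$ on $[t_0,t']$, with values in $[0,w_d]$. Let $\omega$ be small and set $\omega(t)=C\omega e^{-\gamma(t-t_0)}$. Assume that*

* *$|w_{t_0}-Y(t_0)|\le\omega$ a.s.;*
* *$v^n_{t_0}\le x+o(1)$ for some $x<Z_-(w^\circ)$;*
* *$Y(t)-\omega(t)>w^\circ$ on $[t_0,t']$.*

*Then, locally uniformly on $(t_0,t']$,*
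$$|w_t-Y(t)|\le\omega(t),\qquad |v^n_t-Z_-(Y(t))|\le\omega(t)+o(1).$$
*The mirror statement holds on the upper branch, with $w^\circ$ near $w_d$.*

*Proof.* Consider a compact interval, starting at $t_0$, on which the support of $w_t$ stays near $Y(t)$ and strictly above $w^\circ$. Put $m^\circ=Z_-(w^\circ)$. Choose $\tilde w>w^\circ$ below these supports, so close to $w^\circ$ that the lower well holds at $(\tilde w,m^\circ)$.

Up to and including the first time that $m^n=m^\circ$, Lemma 1(a) gives
$$v^n\le\max\{x,V_-(\tilde w,m^\circ)\}+o(1).$$
This maximum is less than $m^\circ$. Taking expectations shows that the hitting time does not occur for large $n$. By Lemma 3, $v^n_t$ is then within $C\,d(t)+o(1)$ of $Z_-(\mathbb Ew_t)$, where $d(t)$ is the diameter of the support.

Near the branch, $\Phi$ has a stable zero $V(w,m)$, with $V_w<0$ and $0<V_m=J/(J-F_v)<1$. The frozen flow gives
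$$\mathbb EV(w_t,\underline m)\le\underline m\le\overline m\le\mathbb EV(w_t,\overline m).$$
Hence $\underline m=\overline m=:m$, and $w'=G(V(w,m),w)$. The right side has $w$-derivative at most $-\gamma_0$, so $d(t)\le2\omega e^{-\gamma_0(t-t_0)}$.

The mean $\mathbb Ew$ solves the equation of $Y$ up to $O(d)$, and that equation also contracts at rate $\gamma_0$. This proves the estimates on the chosen interval. By (3), they extend to $[t_0,t']$ by continuation. ∎

The next lemma assumes something only about the mean. It therefore applies to cells far from the rest of the population.

**Lemma 5.** *For each $A\ge1$ there is $A'(A)$ such that, for $h$ small, the following hold.*

*(a) If $|m^n_t-M(t)|\le Ah$ on a subinterval of $(t_d,\infty)$, then $e^{\gamma_0t}(|w_t-W(t)|-A'h)_+$ is a.s. nonincreasing there. The same holds with $(M,W)$ replaced by $(0,0)$.*

*(b) If $|m^n_t-M(t)|\le Ah$ on $[Ah,t_d-Ah]\cup[t_d+Ah,t_d+2]$, then a.s. $|w_t-W(t)|\le A'(|w_0|+h)$ on $[0,t_d+2]$.*

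*Proof.* Constants here may depend on $A$.

(a) Suppose $w>W+A'h$. Then $w>A'h$, while $m^n\le Ah$. For large $A'$, the lower well attracts at $(A'h,Ah)$ and its zero is negative. Lemma 1(b) gives $v^n\le o(1)$. On $[M,0]$ we have
$$\Phi(\cdot,w,m^n)\le\Phi(\cdot,W,M)-ch\le-ch,$$
so the frozen flow gives $v^n\le M+o(1)$. Therefore $(w-W)'\le-\gamma_0(w-W)$.

If $w<W-A'h$, the drift is at least $ch$ on $(-\infty,M]$. Thus $v^n\ge M-o(1)$ and $(W-w)'\le-\gamma_0(W-w)$.

(b) Put $d=|w_0|+h$. By (3), we may assume that $d$ is small, and $|w-W|\le Cd$ on $[0,2Ah]$. On $[Ah,t_d-Ah]$, the inequality $w>W+Ch$ makes the drift negative on $[M,\infty)$. As in (a), $w-W\le Cd$ there.

The upper well attracts at a fixed small point with both coordinates positive. The cell therefore comes near or above $v_p$ before time $2Ah$. Since $F(v_p,0)=J_*v_p>0$, we have $v_p>Z_0(0)$. The frozen flow then carries the cell near $Z_+(0)>m_d$.

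By (4), the upper well holds at $(w_d-Ch,m_d-Ah)$. Lemma 1(a) and the upper bound on $w$ give $v^n\ge m_d-Ch-o(1)$ until time $t_d-Cd$. During this time, if $w<W-Ch$, the drift is positive between that lower bound and $M$. Thus $v^n\ge M-o(1)$, and $w-W\ge-Cd$.

Use (3) on $[t_d-Cd,t_d+Ah]$ and part (a) afterwards. ∎

From now on, set $A_0=A'(2)+2$.

### 2.3 Pioneers and the all-or-none law

A sequence *ignites* at $\tau$ if $\underline m(t)\ge v_p/4$ for all $t>\tau$ sufficiently close to $\tau$.

**Proposition 6.** *Choose $L$ large, then $\lambda_1$ small, then $\lambda/\lambda_1$ small. Let $\kappa\le\lambda$ and let $h$ be small. Suppose that $\tau_n\to\tau\in[L,2L]$ and*
$$|m^n|\le\lambda_1h\text{ on }[0,\tau_n],\qquad |w|\le A_0h\text{ on }[0,\tau]\text{ a.s.},\qquad \mathbb E|w_0|\le\lambda h .$$
*Then:*

*(a) $\mathbb E|w_L|\le\frac14\mathbb E|w_0|+C(\theta_c-\theta)_+$;*

*(b) $\theta-\theta_c\le C\,\mathbb E|w_0|$;*

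*(c) if $|m^n_{\tau_n}|=\lambda_1h$ for all $n$, the sequence ignites at $\tau$.*

*Proof.* The constants $C,c$ in this proof do not depend on $L,\lambda_1,\lambda$.

**Step 1: visits to the upper well have a minimum duration.** At $(0,0)$ and $J=J_*$, we have $\partial_J(U_\downarrow-U_\uparrow)=-v_p^2/2$. For $w,m=O(h)$, it follows that
$$
\begin{aligned}
U_\uparrow&=\theta_c+Qw-J_*v_um+O\big(h(|w|+|m|)\big),\\
U_\downarrow&=\theta_c+\tfrac12v_p^2h+O(|w|+|m|+h^2).
\end{aligned}\tag{5}
$$
So there is a constant $\beta>0$ such that, for small $\lambda_1$,
$$U_\uparrow(\beta h,\lambda_1h)>\theta,\qquad U_\downarrow(3\beta h,-\lambda_1h)>\theta. \tag{6}$$

Let $\chi^n_t=\mathbf 1\{v^n_t>v_u\}$. By Lemmas 1(a) and 2, between any two deterministic times in $[0,\tau_n]$ that are bounded away from $0$, w.h.p.:

* $\chi^n$ does not pass from $0$ to $1$ while $w^n\ge\beta h$;
* $\chi^n$ does not pass from $1$ to $0$ while $w^n\le3\beta h$.

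Pass to a joint limit of $w^n$ and the variables $\chi^n_t$, for rational $t\in(0,\tau)$. By (3), on each interval of length $ch$, either $w>\beta h$ throughout or $w<3\beta h$ throughout. So $\chi$ is monotone on each such interval. It extends to a step function whose switches are at least $ch$ apart. Put $\alpha(t)=\mathbb P(\chi_t=1)$.

**Step 2: the limiting equations.** For all but countably many $t$, a switch at $t$ has probability zero. Fix such a $t$, and let $t_n\to t$. The two rules above place $\chi^n_{t_n}$, w.h.p., between its values at nearby rationals on either side. Hence $\chi^n_{t_n}$ converges jointly to $\chi_t$.

Write $V^\chi=V_-$ for $\chi=0$ and $V^\chi=V_+$ for $\chi=1$. Lemma 2 gives
$$\mathbb EV^{\chi_t}(w_t,\underline m)\le\underline m\le\overline m\le\mathbb EV^{\chi_t}(w_t,\overline m).$$
The first inequality forces $\alpha=O(h)$. Thus $\mathbb E\,\partial_mV^\chi=J_*/\Lambda+O(h)<1$, and $\underline m=\overline m=:m$. For a.e. $t$ we obtain
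$$m=\mathbb EV^\chi(w,m),\qquad w'=G(V^\chi(w,m),w).$$

Let $y=\mathbb Ew$ and $S=\operatorname{ess\,sup}_{(0,\tau)}(|m|+\mathbb E|w|)=O(h)$. We have
$$V_-=\frac{J_*m-qw}{\Lambda}+O\big(h(|w|+|m|)\big),\qquad V_+=v_p+O(h).$$
It follows that $\alpha\le CS$ and, with $k=rJ_*/\Lambda$,
$$pm+qy=\Lambda v_p\alpha+O(hS), \tag{7}$$
$$w'=km-\gamma_1w+g\chi+O\big(h(|w|+|m|+\chi)\big). \tag{8}$$
Average (8), and use (7) to eliminate either $\alpha$ or $m$. For positive constants $k_1,k_2$,
$$y'=k_1m-z_1y+O(hS), \tag{9}$$
$$y'=k_2\alpha-(s+qr/p)\,y+O(hS). \tag{10}$$

**Step 3: most cells are silent.** By (9) and (7), $|y|+\alpha\le C\lambda_1h$ a.e. Choose a grid of at most $CL/h$ times at which this bound holds, with mesh below the minimum duration of Step 1. A path that has $\chi=1$ somewhere must have $\chi=1$ at a grid point, at $0^+$, or at $\tau^-$. This has probability at most $CL\lambda_1\le\frac12$. Call the other paths *silent*.

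At each time $t$ considered in Step 2, silent paths satisfy $U_\uparrow(w_t,m(t))\ge\theta$ a.s. Indeed, the opposite inequality forces $w_t<\beta h$, and hence $U_\downarrow>\theta$, by (6). The upper well would then attract at a rational point with $w^\circ>w_t$ and $m^\circ<m(t)$. Lemma 1(b) would give $\chi_t=1$.

By Markov's inequality and Fubini's theorem, there is a silent path $x$ with $|x_0|\le3\mathbb E|w_0|$ that satisfies this constraint for a.e. $t$. Equation (8) gives $|x|\le CS$, so (5) yields
$$J_*v_um\le Qx+\theta_c-\theta+O(hS). \tag{11}$$

**Step 4: the bound improves itself.** Substituting (11) into (8) gives
$$x'\le-z_2x+C\big((\theta_c-\theta)_++hS\big).$$
Let $E(t)=e^{-\gamma t}\mathbb E|w_0|+(\theta_c-\theta)_++hS$. We obtain, in order:

* $x\le CE$, since $z_2>\gamma$;
* $m\le CE$, by (11);
* $y\le CE$, by (9), since $z_1>\gamma$;
* $0\le\alpha\le CE$, by (7);
* $|y|\le CE$, by (10), and then $|m|\le CE$, by (7);
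* $\mathbb E|w|\le CE$, by (8).

Taking the supremum and absorbing $ChS$ gives
$$S\le C\big(\mathbb E|w_0|+(\theta_c-\theta)_+\big)\le C\lambda h. \tag{12}$$
Thus $\mathbb E|w_L|\le C(e^{-\gamma L}+h)\mathbb E|w_0|+C(\theta_c-\theta)_+$, which is (a). Part (b) follows from (11) and (12).

**Step 5: the chain reaction.** Assume the hypothesis of (c). Choose $\Delta>0$ so small that $w$ varies by at most $\lambda h$ on $[\tau-\Delta,\tau+\Delta]$. On this interval, $\mathbb E|w|\le C\lambda h$.

Suppose that $m^n=-\lambda_1h$ at a first time in $[\tau_n,\tau+\Delta]$. The frozen flow would give
$$-\lambda_1h\ge\mathbb EV_-(w,-\lambda_1h)\ge-(J_*/\Lambda)\lambda_1h-C\lambda h,$$
which is false for small $\lambda/\lambda_1$. Hence $m^n\ge-\lambda_1h$ up to time $\tau+\Delta$, and $m^n_{\tau_n}=\lambda_1h$.

Lemma 2 now gives
$$\lambda_1h\le(J_*/\Lambda)\lambda_1h+C\lambda h+C\liminf_n\mathbb P(\chi^n_{\tau_n}=1).$$
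So the last probability is at least $c\lambda_1h$. On the other hand, $\alpha(t)\le C\lambda h$ for a.e. $t\in(\tau-\Delta,\tau)$, by (12). A mass of at least $c\lambda_1h/2$ therefore switches up between such a $t$ and $\tau_n$.

By Step 1, these cells have $w^n\le\beta h$ at some intermediate time. They consequently have $w^n<3\beta h$ until $\tau+\Delta$. By (6) and Lemma 1(a), they satisfy $v^n\ge\min N_+-o(1)$ at each time in $[\tau_n,\tau+\Delta]$.

For $t\in(\tau,\tau+\Delta)$, put $m'=\min(\underline m(t),\lambda_1h)$. Every cell has $v^n\ge V_-(w^n,m')-o(1)$, and the new pioneers exceed this bound by at least $v_p/2$. Thus
$$\underline m(t)\ge(J_*/\Lambda)m'-C\lambda h+c\lambda_1h,$$
which implies $\underline m(t)\ge c'\lambda_1h$ for a constant $c'>0$.

At least half of the cells have $w<C\lambda h$ throughout this interval. By (5) and (6), the upper well attracts at $(C\lambda h,c'\lambda_1h/2)$. Lemma 1(b) puts these cells above $v_p-O(h)$, and the others are above $-O(h)$. Hence $\underline m\ge v_p/4$. ∎

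### 2.4 From ignition to a full macroscopic spike

**Proposition 7.** *There is $A_1$ such that the following holds for small $h$. If a sequence ignites at $0$ and $|w_0|\le A_0h$ a.s., then $|w_t-W(t)|\le A_1h$ on $[0,t_d+2]$. Moreover, $|v^n_t-M(t)|\le A_1h+o(1)$ locally uniformly on $(0,t_d-A_1h]\cup[t_d+A_1h,t_d+2]$.*

*Proof.* By (4) and Lemma 1(b), ignition puts all cells near or above $v_p>Z_0(0)$. By Lemma 3, they are within $Ch$ of $Z_+(0)$ at small positive times. Lemma 4, with $w^\circ=w_d-Ch$, gives the estimates up to a time $t_*=t_d-C'h$.

It remains to show that the whole population falls within time $O(h)$. Choose $\delta_1<\delta_0$ small and $D$ large, independently of $h$. On $I=[t_*,t_*+2Dh]$, (3) and Lemma 3 give
$$|w-w_d|\le C_Dh,\qquad \overline v\le m_d+C_Dh. \tag{13}$$
Let $\zeta_n$ be the first time after $t_*$ at which $m^n=m_d-\delta_1$.

*The fall begins.* Suppose that $\zeta_n>t_*+Dh$ along a subsequence. By (13), $\mathbb E|v^n-m_d|\le2\delta_1$ on $[t_*,t_*+Dh]$ for large $n$. With $g_d=G(m_d,w_d)>0$ and $\nu=C(\delta_1+1/D)$, this gives
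$$\mathbb E\sup_{t_*\le t\le t_*+Dh}\big|w_t-w_d-g_d(t-t_*)\big|\le\nu Dh .$$

On the second half of this interval, we therefore have $\mathbb E(w_d-w_t)_+\le\nu Dh$. With probability at least $\frac12$, we also have $w\ge w_d+g_dDh/4$ throughout it.

The frozen flow gives $\overline m\le\mathbb EV_+(w_t,\overline m)$. Since $V_+(w_d,m_d)=m_d$ and $\partial_mV_+\le k_d<1$ nearby, we get $\overline m\le m_d+C\nu Dh$. For small $\nu$, (4) and Lemma 1(b) send half of the cells to the lower well. This contradicts $\mathbb E|v^n-m_d|\le2\delta_1$. Hence $\zeta_n\le t_*+Dh$ for large $n$.

*The fall is complete.* By Lemma 2, at time $\zeta_n$ a cell is w.h.p. either in $N_-$ or above $m_d-k_d\delta_1-C_Dh$. The mean is $m_d-\delta_1$, so the mass in $N_-$ is at least $c\delta_1$. Choose a constant $\delta_2\in(0,\delta_1)$ with
$$2\delta_2\le c\delta_1(m_d-\max N_-).$$

By (4), the lower well attracts at $(w_d-2C_Dh,m_d-\delta_2)$. Suppose that $m^n$ returns to $m_d-\delta_2$ at a first time in $I$ after $\zeta_n$. Lemma 1(a) keeps the fallen cells below $\max N_-+o(1)$ at that time. By (13), the mean is then at most $m_d-2\delta_2+C_Dh+o(1)$, a contradiction.

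So there is no such return, and Lemma 1(b) gives $\overline v\le\max N_-$ on $(t_*+Dh,t_*+2Dh)$. At $V_-=V_-(w_d,m_d)$ we have $F(V_-,w_d)=J(V_--m_d)<0$, so $V_-<Z_0(w_d)$. As $N_-$ is small, Lemma 3 puts all voltages within $C_Dh$ of $Z_-(w_d)$. Lemma 4 on the lower branch, with $w^\circ=Ch$, completes the proof. ∎

## 3. From Clamping to Arbitrarily Slow Oscillations

We now obtain statements at fixed $\varepsilon$ that are valid for all times. A small exceptional part of the population, measured by $\delta$, will be allowed to lie far from the rest. The phrase "for small $\delta,\varepsilon$" means that $\delta$ is chosen small, and then $\varepsilon$ small depending on $\delta$.

We argue by contradiction along two kinds of sequences. Those with $\delta_n\to0$ have limits with narrow support, and give control of the mean. Those with $\delta$ fixed use that control, through Lemma 5, to reduce the exceptional part.

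### 3.1 Clamping below the threshold

**Lemma 8.** *Let $0<\eta\le\kappa h$ and $\rho=c\eta$, with $c$ a small constant. For small $\delta,\varepsilon$ and all $\theta\in\Theta$ with $\theta\le\theta_c-\eta$, every solution starting in*
$$\mathcal C=\{\mu\in\mathcal M:\ \mathbb E(|w|-\rho)_+\le\delta,\ \ \mathbb E(|v|-\rho)_+\le\sqrt\delta\}$$
*satisfies $\mathbb E|v_t|+\mathbb E|w_t|\le C\rho$ for all $t\ge1$.*

*Proof.* By (5), the lower well holds at $(-C\rho,Z_-(-C\rho))$. Lemma 4, with $Y=0$, therefore applies to sequences with $\delta_n\to0$. Fix a small constant $c_1$. There is $L_0$ such that, for any fixed $L'>L_0$ and small $\delta,\varepsilon$, the claimed bound holds on $[1,L'+1]$ and $|m|\le c_1\rho$ on $[L_0,L']$. It suffices to choose $L'$ so that $\mu_{L'}\in\mathcal C$.

Fix $\delta$, take a sequence starting in $\mathcal C$, and put $c_2=2J_*c_1/\gamma_0$. On $[L_0,L']$, if $w<-c_2\rho$, the drift is positive for $v\le0$, so $w'\ge\gamma_0|w|$. Together with Lemma 5(a), this gives a time $L_1$, independent of $L'$ and $\delta$, such that paths with $|w_0|\le1$ satisfy
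$$-c_2\rho\le w\le Ch\quad\text{on }[L_1,L'].$$

The lower well holds at $(-2c_2\rho,c_1\rho)$. By Lemmas 1(a) and 2, such a cell can be outside $N_-$ at time $L_1+1$ only if, at each time in $(L_1,L_1+1)$, it was w.h.p. in $N_+$. Its adaptation would then have increased by at least $g/2$, which is impossible.

These cells are thus in $N_-$ from time $L_1+1$ on. There, $w>c_2\rho$ implies $v^n\le o(1)$ and $w'\le-\gamma_0w$. For $c_1$ small and $L'$ large, they satisfy $|w^n_{L'}|,|v^n_{L'}|<\rho$ w.h.p.

For paths with $|w_0|>1$, (3) and Lemma 5(a) give $|w_{L'}|\le(|w_0|-\rho)/2$ when $L'$ is large. Their mass is at most $2\delta$. By Hölder's inequality, the two quantities defining $\mathcal C$ have upper limits at most $\delta/2$ and $C\delta^{3/4}$ at time $L'$. Hence $\mu_{L'}\in\mathcal C$ for small $\delta,\varepsilon$. ∎

### 3.2 The return map

Set $t_K=t_d+1$, $A_2=A'(2A_1)$ and $A=A_2(A_0+1)+CA_1$, with $C$ large. Define the compact convex set
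$$K=\Big\{\mu\in\mathcal M:\ \mathbb E\big(|w-W(t_K)|-Ah\big)_+\le\delta,\ \ \mathbb E\big(v-\tfrac12M(t_K)\big)_+\le\sqrt\delta\Big\}.$$
Since $M(t_K)<0$, this is a neighbourhood in $\mathcal M$ of the Dirac mass $\mu_*$ at $(M,W)(t_K)$.

**Proposition 9.** *Let $\kappa_0$ be small. For small $\delta,\varepsilon$, there is a continuous function $T:K\times\Theta\to(t_K,\infty]$ such that the solution with $\mu_{t_K}=\mu$ has the following properties.*

*(a) If $T<\infty$, then $P(\mu,\theta):=\mu_{t_K+T}$ belongs to $K$.*

*(b) The bounds (2) hold for $t_K+h\le t<t_K+T+\frac12$, with spike times $0$ and, if it is finite, $T$.*

*(c) $T=\infty$ at $\theta=\theta_c-\kappa h$, and $T\le C\log(1/\eta)$ for $\theta\ge\theta_c+\eta$.*

*Proof.* **Recovery.** Define $t_b>t_K$ by $W(t_b)=\lambda h/2$. Then $t_b\le C\log(1/h)$, and $t_b\to\infty$ as $h\to0$.

By (5), the lower well holds at $(w^\circ,Z_-(w^\circ))$ for $w^\circ=C\kappa h$. Choose $\kappa_0$ so that $W(t_b+L)>2w^\circ$. At times when $W=O(h)$, the error $CAhe^{-\gamma(t-t_K)}$ is a vanishing fraction of $h$ as $h\to0$. So Lemma 4 applies on $[t_K,t_b+L]$ to sequences with $\delta_n\to0$. For small $\delta,\varepsilon$, we get on $[t_K+h,t_b+L]$
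$$\mathbb E|v_t-M(t)|+\mathbb E|w_t-W(t)|\le CAhe^{-\gamma(t-t_K)}+\lambda h/4. \tag{14}$$
In particular, $\mathbb E|w_{t_b}|\le\lambda h$ and
$$\tau:=\inf\{t\ge t_b:\ |m_t|=\lambda_1h\}>t_b+L.$$
Also, $|m-M|\le2h$ on $[t_a,\tau]$, for a time $t_a$ independent of $h$.

**Stragglers.** Keep $\delta$ fixed and take a sequence. Put $X=(|w_{t_K}-W(t_K)|-Ah)_+$. By (3), (14) and Lemma 5(a), we have $|w_{t_a}-W(t_a)|\le2X+Ch$. Applying Lemma 5(a) again, now with tolerance $2h$, gives
$$\big(|w_{t_b}-W(t_b)|-(A_0-1)h\big)_+\le2e^{-\gamma_0(t_b-t_a)}X .$$

Return to fixed $\varepsilon$, and let $\varphi(t)=\mathbb E(|w_t-W(t)|-(A_0-1)h)_+$. For small $h$ and $\varepsilon$, we have $\varphi(t_b)\le\delta/(8A_2)$. Lemma 5(a), applied to time translates, also gives
$$\varphi(t')\le e^{-\gamma_0(t'-t)}\varphi(t)+o(1),\qquad t_b\le t\le t'\le\min(t+1,\tau).$$
The error is uniform as $\varepsilon\to0$, because translates with $t\to\infty$ are covered by the case $(M,W)=(0,0)$. Iterating, and using $0\le W\le h$, we find
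$$\mathbb E(|w_t|-A_0h)_+\le\frac{\delta}{4A_2}\qquad\text{for all finite }t\in[t_b,\tau]. \tag{15}$$

**Waiting.** Along sequences with $\delta_n\to0$, (15) supplies the support hypothesis of Proposition 6 on every translated window. Take $C\kappa_0\le\lambda/2$. By Proposition 6(a), for small $\delta,\varepsilon$,
$$\mathbb E|w_t|\le\lambda h\ \Longrightarrow\ \mathbb E|w_{t+L}|\le\lambda h\qquad\text{whenever }t_b\le t\le\tau-L .$$
So this bound holds at all times $t_b+jL\le\tau$. Lemma 3 and (15) also give $\mathbb E(v_t)_-\le Ch$. Since $|m|\le\lambda_1h$, we have $\mathbb E|v_t|+\mathbb E|w_t|\le Ch$ on $[t_b,\tau]$.

**Firing.** If $\tau<\infty$, choose $j$ with $\tau-t_b-jL\in[L,2L]$, and apply Propositions 6(c) and 7. For small $\delta,\varepsilon$,
$$\mathbb E|w_{\tau+t}-W(t)|\le2A_1h,\qquad \mathbb E|v_{\tau+t}-M(t)|\le2A_1h \tag{16}$$
on $[0,t_d+2]$. The second bound holds at distance at least $2A_1h$ from $0$ and $t_d$.

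Define $T+t_d/2$ as the first time after $t_b$ at which $\mathbb Ew=W(t_d/2)$. Then $T=\infty$ if $\tau=\infty$, and otherwise $|T-\tau|\le CA_1h$. This proves (b).

By (16), the derivative $(\mathbb Ew)'=\mathbb EG$ is positive at the crossing. Continuous dependence makes $T$ continuous where it is finite. If $T=\infty$, then $\mathbb Ew\le Ch$ for all $t\ge t_b$, so $T$ is continuous there too.

**Return.** By (16), Lemma 5(b) applies from time $\tau$ to sequences with $\delta$ fixed. With (15) and the choice of $A$, it gives
$$\limsup_n\mathbb E\big(|w^n_{t_K+T}-W(t_K)|-Ah\big)_+\le A_2\limsup_n\mathbb E(|w^n_\tau|-A_0h)_+\le\delta/4 .$$

Cells with $|w_\tau|\le c$ stay close to the profile $W$. As in Lemma 5(a), attraction to the lower well and the frozen flow bring them below $M(t_K)/2$ at the return time. The other cells have mass at most $C\delta$. They contribute at most $C\delta^{3/4}$ to the second condition defining $K$. This proves (a).

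**The two ends of the window.** Suppose that $\theta\ge\theta_c+\eta$ and $\tau\ge t_b+(j+1)L$ along a sequence with $\delta_n\to0$. Proposition 6(a,b) gives $\eta\le C4^{-j}\lambda h$. This fails for some $j\le C\log(1/\eta)$, which proves the upper bound on $T$.

At $\theta=\theta_c-\kappa h$, Lemma 4 applies with $w^\circ=-c\kappa h$ on every interval $[t_K,t_e+1]$. Let $\mathcal C$ be a set given by Lemma 8 with $\eta=\kappa h$. For large $t_e$ and small $\delta,\varepsilon$, we have $\mu_{t_e}\in\mathcal C$, and $|m|<\lambda_1h$ on $[t_b,t_e+1]$. Afterwards, Lemma 8 gives $|m|\le C\kappa h<\lambda_1h$. Thus $T=\infty$. ∎

### 3.3 Conclusion: the period must diverge

*Proof of the Theorem.* Part 2 follows by iterating Proposition 9.

The clamping statement in part 1 is Lemma 8. For the other statement, take a sequence starting at rest with $\theta\ge\theta_c+\eta$. By (3) and Lemma 3, we have $|w_t|\le Ct$ and $\underline m(t)\ge-Ct$ for small $t>0$. The upper well attracts in a neighbourhood of $(0,0)$, since $U_\uparrow<\theta<U_\downarrow$ there. So the sequence ignites at $0$. Proposition 7 gives $\mu_{t_K}\in K$ for small $\varepsilon$, and Proposition 9 applies repeatedly.

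For part 3, we use Browder's form of Leray–Schauder continuation [18]:

> If $X$ is a nonempty compact convex subset of a normed space and $f:[0,N]\times X\to X$ is continuous, then $\{(u,x):f(u,x)=x\}$ contains a compact connected set meeting both $u=0$ and $u=N$.

Take $X=K\times\Theta$, with measures embedded using the Kantorovich–Rubinstein norm. Let $T_+$ be the bound in Proposition 9(c), and let $\Pi$ be the projection of $\mathbb R$ onto $\Theta$. With $T=T(\mu,\theta)$, set
$$\psi=\min\big\{1,\ (\max(u,T_+)+1-T)_+\big\},$$
$$f(u,\mu,\theta)=\Big(\psi P(\mu,\theta)+(1-\psi)\mu_*,\ \ \Pi\big(\theta+\min(T,u+1)-u\big)\Big).$$
This map is well defined and continuous, because $\psi$ vanishes near $\{T=\infty\}$. At a fixed point there are three possibilities.

* At the left endpoint of $\Theta$ we would need $T\le u$. This is impossible, since $T=\infty$ there.
* In the interior of $\Theta$ we have $T=u$.
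* At the right endpoint we have $u\le T\le T_+$.

Thus $\psi=1$ and $P(\mu,\theta)=\mu$ at every fixed point, which therefore generates a periodic solution with one spike per period. At $u=0$, only the right endpoint is possible. At $u=N>T_+$, we have $T=N$.

For each large $N$, we thus obtain a compact connected set $\Gamma_N\subset X$ of periodic solutions joining $\theta=\theta_c+\kappa h$ to period $N$. A subsequence converges in Hausdorff distance to a compact connected set $\Gamma_\infty$. It contains a point $x_+$ with $\theta=\theta_c+\kappa h$, and a point with $T=\infty$. All its points with $T<\infty$ are fixed points of $P$.

Let $\Gamma$ be the component of $x_+$ in $\Gamma_\infty\cap\{T<\infty\}$. In a compact connected metric space, each component of a proper open subset has a limit point on the boundary of that subset [20, Ch. V]. So $T$ is unbounded on $\Gamma$. Connectedness and Proposition 9(c) give the stated ranges of $T$ and $\theta$.

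For part 4, choose points of $\Gamma$ with $T_j\to\infty$ and $\theta_j\to\theta_\infty\le\theta_c+\eta$. Extend their solutions periodically to $\mathbb R$, with a spike at $0$. Compactness of $\mathcal M$, a diagonal extraction and continuous dependence give a limiting solution on $\mathbb R$. For fixed $t<0$, the phase $t+T_j$ tends to infinity, so $(M,W)(t+T_j)\to(0,0)$. The bounds (2) pass to the limit, with $0$ as the only spike time. ∎

## 4. Universality

The assumptions require neither a polynomial nonlinearity nor a symmetry.

**Proposition 10.** *Let $F=f(v)-w$ and $G$ satisfy (A1), with $G(0,0)=0$ and $G(\cdot,0)$ concave on $[0,\infty)$. Suppose that $f'$ is strictly increasing and then strictly decreasing. Suppose also that $f$ has three zeros, the smallest being $0$, and that $\int_0^vf>0$ for some $v>0$. Let*
$$J_*=\max_{v>0}\frac{2}{v^2}\int_0^vf,$$
*with the maximum attained at $v_p$. If $f'(v_p)<0$ and $G(v_p,J_*v_p)>0$, then (A2)–(A4) hold.*

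*Proof.* The primitive of $f(v)-J_*v$ that vanishes at $0$ is nonpositive on $[0,\infty)$ and vanishes at $v_p$. Hence $f(v)-J_*v$ has zeros $0<v_u<v_p$. By the shape of $f'$, these are its only zeros, and they are simple. The two barriers are equal.

Set $w_d=f(v_p)=J_*v_p$. Since $f'(v_p)<0$, the interval $[0,w_d]$ lies strictly between the two extreme values of $f$, and $m_d=v_p$. This gives (A2). At $J=J_*$ we have $\Phi(\cdot,w_d,m_d)=\Phi(\cdot,0,0)$, which gives (A3). Finally, $q=1$, $Q=v_u$ and $g\le rv_p$, so $z_1\ge s>0$ and $z_2=s$. ∎

### The FitzHugh–Nagumo network

Take $f(v)=v(1-v)(v-a)$ and $G=bv-w$, as in [1]. With $v_u=(1+a)/3$,
$$J_*=\frac{(a-2)(2a-1)}9,\qquad f(v)-J_*v=-v(v-v_u)(v-2v_u),\qquad \theta_*=\frac{v_u^4}{4}.$$
Also $f'(2v_u)=-a$. The Theorem therefore applies whenever $0<a<\frac12$ or $a>2$, and $b>J_*$.

This includes the cell $a=b=4$ of [1], which has a unique equilibrium. For this cell $J_*=14/9\approx1.56$, and the main simulations of [1] use $J=1.5$. At their value $\varepsilon=0.01$, the threshold formula gives $\sigma\approx0.90$. This lies between their clamped case $\sigma=0.5$ and their oscillating case $\sigma=1.5$. The comparison is only an illustration, since our constants $h_0$ and $\varepsilon_0$ are not explicit.

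## 5. Discussion

Under (A1)–(A4), with slow recovery and coupling just below $J_*$, the network has full-amplitude oscillations of arbitrarily long period, even if the isolated cell has no saddle. The proof rests on the minimum duration of a visit to the upper well. That property turns a bound on the instantaneous fraction of pioneers into the existence of a silent majority. A Gaussian closure, which has only one peak, does not retain it.

The result has three limits.

* It concerns a coupling interval next to $J_*$ and a noise window around onset. It does not address the high-noise Hopf transition or the anti-resonance reported in [1].
* The one-spike solution is homoclinic in the sense that it stays within $O(h)$ of rest as $t\to\pm\infty$. We do not prove that it converges to a stationary law, or distinguish a saddle loop from a saddle-node on an invariant circle.
* Synchronized firing is robust to the initial law, by part 2 and Proposition 9(c). We do not prove uniqueness or asymptotic stability of the periodic solutions.

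## Appendix

### A.1 Moments and continuous dependence

By (A1), the drift is locally Lipschitz and one-sided Lipschitz in $(v,w)$, and Lipschitz in $m$. Picard iteration on $m$ gives existence and uniqueness. Synchronous coupling gives continuous dependence on $(\mu_0,\sigma)$ in $W_2$, locally uniformly in time.

For $\sigma\le1$ and any $\nu>0$, Itô's formula, Young's inequality and $\mathbb Ev^3\,\mathbb Ev\le\mathbb Ev^4$ give, in integrated form,
$$\varepsilon(\mathbb Ev^4)'\le C_\nu-\mathbb Ev^4+\nu\,\mathbb Ew^4,\qquad (\mathbb Ew^4)'\le C_0\,\mathbb Ev^4-\gamma_0\,\mathbb Ew^4 .$$
Take $\nu=\gamma_0/(2C_0)$, $R\ge2C_\nu$ and $R'=C_0R/\gamma_0$. Comparison with this cooperative linear system shows that $\mathcal M$ is invariant. We take $R$ large enough that $\mathcal M$ contains the Dirac masses along the spike profile. On $\mathcal M$, the weak, $W_1$ and $W_2$ topologies coincide and are compact.

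### A.2 Kramers times: proof of Lemma 1

On the stated event, $v^n$ is bounded pathwise by a diffusion with drift $\Phi(\cdot,w^\circ,m^\circ)=-\mathcal U'$, the same noise, and a larger initial value. In fast time this is $dX=-\mathcal U'(X)\,du+\sigma\,dB$. Bounded slow times correspond to fast times $O(e^{2\theta_n/\sigma_n^2})$.

(a) We may start $X$ at $x\ge V_-$.

Suppose first that $U_\uparrow>\theta$. Choose a bounded interval containing $[V_-,x]$, with right endpoint below $V_0$. Require that $\mathcal U-\mathcal U(V_-)$ exceed some $\theta'>\theta$ at both endpoints. The Freidlin–Wentzell exit theorem [19, Ch. 4, Thm 4.2] says that the exit time exceeds $e^{2\theta'/\sigma^2}$ w.h.p. So $X$ stays in this interval. The frozen flow over the last $\ell$ units of fast time, or over the whole time if that is shorter, gives the claim.

Suppose instead that $U_\uparrow>U_\downarrow$. The invariant law $\pi\propto e^{-2\mathcal U/\sigma^2}$ concentrates at $V_-$, and $\pi[V_-,\infty)\to\frac12$. By monotonicity, for every $\xi>0$,
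$$\sup_u\mathbb P_{V_-}(X_u>V_-+\xi)\le\frac{\pi(V_-+\xi,\infty)}{\pi[V_-,\infty)}\to0 .$$
The scale function shows that, from $x$, the process hits $V_-$ before $x+\xi$ w.h.p. The strong Markov property concludes.

(b) The mean hitting time of $V_-$ from a fixed $x>V_-$ is
$$\frac2{\sigma^2}\int_{V_-}^x\int_y^\infty e^{2(\mathcal U(y)-\mathcal U(z))/\sigma^2}\,dz\,dy\le e^{2(U_\downarrow+o(1))/\sigma^2}.$$
Since $U_\downarrow<\theta$, this is $o(1)$ in slow time. Since $U_\downarrow<U_\uparrow$, the preceding bound applies after the hitting time. Tightness handles the random initial value. ∎

### A.3 No mass remains on the barrier: proof of Lemma 2

Work in fast time, where the window has length $\sigma^{-3}$. Condition on its initial state, which we may take in a compact set. W.h.p., all noise increments over at most one unit of time are smaller than $\sigma^{1/2}$. On this event, $v$ stays bounded and $w$ varies by $O(\varepsilon\sigma^{-3})$. A path outside $N_0$ then reaches $N_-\cup N_+$ in bounded time and stays in the interval it reaches.

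It remains to bound the probability $\pi_0$ of staying in $N_0$ for half of the window. Take two conditionally independent copies $v,\tilde v$ with the same input $m^n$. Stop when either leaves $N_0$ or the window ends. Since $\Phi_v>0$ on $N_0$, the drift of $(v-\tilde v)^2$ is at least
$$2\sigma^2-C\varepsilon\sigma^{-3}\ge\sigma^2.$$
The stopping time therefore has mean at most $C\sigma^{-2}$. Markov's inequality gives $\pi_0^2\le C\sigma\to0$. The frozen flow inside $N_\pm$ gives the stated bounds on $v^n_{t_n}$. ∎
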